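# Sharp Rates for Training Generative Distribution Embeddings on Small Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative distribution embedding (GDE) is trained on sets of $m$ samples and later applied to sets of $M\gg m$ samples. The main theorem of Fishman et al. supports this practice: the plug-in loss is asymptotically normal, its bias is $O(1/m)$ in regular cases, and its population minimizer is consistent. We strengthen these conclusions for mean-pooled and attention encoders of any fixed depth with uniformly regular layers. For $C^s$ layers, $s>1$, we construct a corrected loss with bias $O(m^{-s})$, which falls to $O(m^{-2s})$ at a model that fits the data. For analytic layers the bias is exponentially small, and the central limit theorem holds at the same time. We then analyze the trained model. Given $n$ training sets, with $n$ at least a fixed power of $m$, a well-specified $C^s$ model reaches expected loss
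$$O\big(M^{-1}+m^{-2s}+(m\log n)^{-s}\big),$$
and no training procedure does better in the worst case. For analytic models, training sets of size $\Theta(\log M)$ are necessary and sufficient for loss $O(1/M)$. The uncorrected loss can require size $\sqrt M$.

## 1 Introduction

GDEs [1] represent a probability distribution by a vector. An encoder reads a set of samples, and a conditional generator uses the resulting code to reproduce their law. In applications a set can contain $10^8$ samples, so training uses much smaller subsets. How small can these subsets be?

The main result of [1], its Theorem 2, answers part of this question. For a fixed model, the loss obtained by encoding $m$ samples approaches the population loss, with Gaussian fluctuations and bias $o(m^{-1/2})$ or $O(1/m)$. A well-specified minimizer of the *population* loss recovers the data distribution. The theorem does not treat the model obtained by training at finite $m$, and it leaves open whether a bias of order $1/m$ is unavoidable.

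We resolve both points. Our starting observation is that polynomials of degree at most $m$ in the data distribution can be estimated without bias from $m$ samples. We prove that a deep pooling network is approximated by such polynomials at the same rate as a function of one real variable. This gives a corrected loss, a finite-sample guarantee for its minimizer, and rates that we show to be optimal.

## 2 Setting and methods

### 2.1 A motivating example

Suppose the encoder computes a sample mean $z$, and one output of the generator is $\theta+z^2$. If the true mean and the target of this output are both zero, the correct parameter is $\theta=0$. On a set of size $m$, however, $z^2$ has expectation of order $1/m$, and training lowers $\theta$ by that amount. On larger sets the noise disappears and the shift remains. The squared error therefore stays of order $m^{-2}$, however many training sets are used (Proposition 5).

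### 2.2 Learning with a corrected loss

Each training set consists of $m$ independent draws from its own law $P$, which is drawn from an arbitrary meta-distribution $Q$. This includes resampling with replacement from stored groups, in which case $n$ counts the resampled sets.

Let $F(P)$ be the generator's usual training loss when both the encoder and the loss see all of $P$. Let $\ell^*(P)$ be its excess over the best value available to any generator. Standard training uses $F(P_m)$, where $P_m$ is the empirical measure. We instead approximate $F$ by a polynomial of degree $N\le m$ and estimate that polynomial without bias.

> **Proposition 1 (informal statement of Theorem 1).** Put $\varepsilon(N)=N^{-s}$ for $C^s$ layers and $\varepsilon(N)=e^{-c_0N}$ for analytic layers.
> (i) The corrected loss has bias $O(\varepsilon(N)\sqrt{\ell^*}+\varepsilon(N)^2)$.
> (ii) It is asymptotically normal for a choice $N\asymp\sqrt{m\log m}$ in the smooth case and $N\asymp m$ in the analytic case.
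> (iii) For a choice $N\asymp\min\{m,\sqrt{m\log n}\}$, the root expected loss of its minimizer on sets of size $M$ exceeds the best root population loss by $O(\varepsilon(N)+n^{-\gamma}+M^{-1/2})$, where $\gamma>0$.

For analytic models the correction needs only ordinary loss evaluations.

> **Algorithm 1: Training with signed set sizes**
> 1. Find $\omega\in\mathbb R^m$ of least $\ell_1$ norm such that $\sum_j\omega_j=1$ and $\sum_j\omega_jj^{-i}=0$ for $i=1,\dots,N$.
> 2. For each training set, draw a size $j$ with probability $|\omega_j|/\|\omega\|_1$.
> 3. Compute the usual GDE loss on $j$ of its samples, and multiply by $\|\omega\|_1\operatorname{sign}(\omega_j)$.
> 4. Minimize the average of these values.

> **Proposition 2 (informal statement of Theorem 2).** For analytic models, Algorithm 1 has exponentially small bias when $N$ is a small constant multiple of $m$.

## 3 Related work

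The closest result is [1, Theorem 2], whose plug-in theory is carried over to transport models in [2]. For supervised estimation with Deep Sets, Jiang, Wang and Yang [3] obtain a transfer error of order $1/m$, and first-order validity for $M=o(m^2)$. Levin and Chandrasekaran [4] prove size-generalization rates $1/m$ for polynomials and $m^{-1/2}$ for transformers. Tahmasebi and Weber [5] give minimax rates when targets transfer exactly between sizes. Wehenkel et al. [6] train encoders on pairs when a finite mean-pooled sufficient statistic exists. We assume neither structure.

Taylor, bootstrap and jackknife corrections for general $s$-smooth functionals give bias bounds of order $m^{-s/2}$ [7–9]. Related corrections address the incidental parameter problem [10].

Unbiased estimation of a polynomial approximant is an established method [11, 12]. For a function of finitely many bounded means, it already gives bias $m^{-s}$ or $e^{-cm}$. A deep pooling network is not of this form, because the functions it averages depend on $P$. Substituting one polynomial approximant into another multiplies their degrees and loses the rate. Lemmas 1 and 2 avoid this loss. Lemma 1 is an analogue of the composition theorems for Hölder–Zygmund spaces [15].

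The resolutions $1/m$ and $(m\log n)^{-1/2}$ were found, by polynomial approximation and moment matching, for populations of Bernoulli parameters [13, 14]. Our lower bound also matches moments, using the classical polynomial reproduction property of B-splines. Algorithm 1 is a generalized jackknife [16] of growing order. To bound its weights we combine the Coppersmith–Rivlin inequality [17] with Chebyshev extrapolation, as in [18]. See [19] for related bounds on polynomials in $1/j$.

## 4 Statistical limits of small-set training

> **Proposition 3 (informal statement of Theorem 3).** There is a well-specified $C^s$ model class on which every training procedure has worst-case expected loss at least a constant times $M^{-1}+m^{-2s}+(m\log n)^{-s}$. The procedure may return any bounded encoder and any uniformly Lipschitz generator of the given latent dimension.

The two bounds determine the training set size $m$ needed for loss $O(1/M)$ in the well-specified case (Corollary 1). Here $A$ is any sufficiently large constant.

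| Layers | Number of sets $n$ | Necessary and sufficient order of $m$ | Uncorrected loss can require |
|---|---|---|---|
| $C^s$ | unlimited | $M^{1/(2s)}$ | $M^{1/\min(s,2)}$ |
| $C^s$ | $M^A$ | $M^{1/s}/\log M$ | $M^{1/\min(s,2)}$ |
| analytic | $M^A$ or unlimited | $\log M$ | $M^{1/2}$ |

## 5 Discussion

The $1/m$ error of GDE training comes from the choice of objective. Small sets contain enough information for much greater accuracy, at a rate set by the regularity of the layers.

**Limitations.** Our regularity assumptions are uniform, whereas those of [1] concern a single $P$ and a single model. Some uniformity is necessary for a finite-$m$ guarantee (Remark 2). We do not cover median pooling or nondifferentiable activations. Constants depend on the size of the architecture. The results concern global minimizers, and we give no efficient implementation in the $C^s$ case.

**Extensions.** The optimal dependence on $n$ when there are few training sets remains open, as does the constant in the analytic exponent.

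## A Background

The $C^r$ norm bounds the derivatives up to order $\lceil r\rceil-1$, and the Hölder constants of exponent $r-\lceil r\rceil+1$ of the highest ones. We use the following classical facts.

**(F1) Bernstein's inequality.** If $g$ is bounded on $\mathbb R^k$ and has Fourier support in the ball of radius $\sigma$, then $\|v\cdot\nabla g\|_\infty\le\sigma|v|\,\|g\|_\infty$.

**(F2) Littlewood–Paley decomposition.** Every $\rho\in C^r(\mathbb R^k)$ equals $\sum_{l\ge0}\rho_l$, where $\rho_l$ is a convolution of $\rho$ with a Schwartz function, has Fourier support in the ball of radius $2^l$, and satisfies $\|\rho_l\|_\infty\le C2^{-lr}\|\rho\|_{C^r}$.

**(F3) Polynomial growth.** A polynomial of degree at most $N$ bounded by $1$ on $[-1,1]$ is bounded at $z\in\mathbb C$ by $|z+\sqrt{z^2-1}|^N$, taking the branch of modulus at least $1$. At $z=\mathrm iy$ this is at most $e^{N|y|}$.

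**(F4) Coppersmith–Rivlin [17].** There is a universal $C_0$ such that, for integers $L\ge N$, a real polynomial of degree at most $N$ bounded by $1$ at $0,1,\dots,L$ is bounded by $C_0e^{C_0N^2/L}$ on $[0,L]$.

## B Theory

The sample space $\mathcal X$ is Polish, and $\|\nu\|=|\nu|(\mathcal X)$ for a signed measure $\nu$. Constants $C,c>0$ may change between occurrences. They depend only on the parameters in the assumptions and on the exponent $\gamma$ below, and never on $m,n,M,N,P,Q$ or the individual model.

### B.1 A finite-$m$ analysis of the corrected loss

**Motivation.** To control a trained model we need a bias bound that is uniform over models. To obtain the sharp rate, the bound must also shrink as the model approaches the data.

**Setting.** We work in one of two regimes: smooth **(S)**, with a fixed $s>1$, or analytic **(A)**.

**Definition 1 (Regular map).** Let $I=\prod_iI_i\subset\mathbb R^k$ be a compact box, let $B\ge1$, and put $U=\{z\in\mathbb C^k:\operatorname{dist}(z_i,I_i)<1/B\text{ for all }i\}$. A map is *regular on $I$ with constant $B$* if:

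- in (S), it is defined on $U\cap\mathbb R^k$ and has $C^s$ norm at most $B$;
- in (A), it is holomorphic on $U$, bounded by $B$, and real on $U\cap\mathbb R^k$.

**Definition 2 (Pooling network).** A *feature* is a vector-valued function $h(\xi;P)$ of a tuple $\xi\in\mathcal X^q$, $q\ge0$, and a law $P$. A pooling network builds features by three operations.

1. *Input:* $h$ is a measurable function of $\xi$ alone, bounded by $B$.
2. *Composition:* $h(\xi;P)=\rho(\xi,g(\xi;P))$. Here $g$ concatenates earlier features evaluated at entries of $\xi$, and takes values in a box $I\subset[-B,B]^k$. The map $\rho$ is measurable, and each $\rho(\xi,\cdot)$ is regular on $I$ with constant $B$.
3. *Pooling:* $h(\xi;P)=\int g(\xi,x;P)\,dP(x)$ for an earlier feature $g$.

The number of operations and all dimensions are at most $B$.

**Assumption 1 (Encoder).** The encoder $\phi(P)\in\mathbb R^d$ is a feature of a pooling network, with $q=0$.

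**Assumption 2 (Generator).** The generator is specified by a measurable network output $a(y,z)\in\mathbb R^k$, $k\le B$, with input $y$ and code $z$. Each $a(y,\cdot)$ is regular with constant $B$ on a fixed box in $[-B,B]^d$ containing the range of $\phi$.

**Assumption 3 (Loss).** A fixed Markov kernel $\kappa$ turns a sample $x$ into an input and a target $(y,t)$, in Polish spaces. The measurable cost $\lambda(t,u)\ge0$ is twice continuously differentiable in $u\in\mathbb R^k$, with Hessian norm at most $B_1$. There is a function $b\ge1$ with $\sup_x\int b(t)\,\kappa(dy,dt\mid x)\le B_1$ such that $\lambda(t,\cdot)/b(t)$ is regular on $[-B,B]^k$ with constant $B_1$. In (S), this last regularity is of order $2s$.

**Assumption 4 (Model class).** Every model $\theta=(\phi,a)$ in the class $\Theta$ satisfies Assumptions 1 and 2. For $0<u\le1$, the class has a $u$-net of log-cardinality at most $B_2u^{-p}$ in the pseudometric $\sup_{y,P}|a(y,\phi(P))-a'(y,\phi'(P))|$.

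For a bounded measurable function $g(y)$, set
$$\mathcal J(P,g)=\iint\lambda(t,g(y))\,\kappa(dy,dt\mid x)\,dP(x),\qquad \mathcal L(P,g)=\mathcal J(P,g)-H(P),$$
where $H(P)=\inf_g\mathcal J(P,g)$. The infimum can be taken over a countable family of simple functions, so $H$ is measurable. Define
$$F(P)=\mathcal J\big(P,a(\cdot,\phi(P))\big),\qquad \ell^*(P)=F(P)-H(P),\qquad \widehat\ell_M=\mathcal L\big(P,a(\cdot,\phi(P_M))\big).$$
The last two are the population and plug-in losses of [1]. For a fresh $P\sim Q$ and $M$ fresh samples from it, put
$$R(\theta)=\mathbb E\,\ell^*(P),\qquad R_M(\theta)=\mathbb E\,\widehat\ell_M.$$

We evaluate networks on the set of signed measures
$$\Omega=\{P+\nu:\ P\in\mathcal P(\mathcal X),\ \|\nu\|\le\tau\}.$$
Regular maps are Lipschitz within distance $1/(2B)$ of their boxes. Induction on the operations therefore shows that, for a small constant $\tau\le1$, all features are defined and bounded on $\Omega$, and
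$$|h(\xi;P+\nu)-h(\xi;P)|\le C\|\nu\|.\tag{1}$$
We take $\tau$ so small that the argument of each regular map stays within $1/(4B)$ of its box. By boundedness, (1) also holds between any two probability measures.

A *polynomial of degree at most $N$* is a map $\pi(\mu)=\sum_{j\le N}\int f_j\,d\mu^{\otimes j}$ with bounded measurable kernels $f_j$. Degrees add under products. For $N\le m$, let $\widehat\pi$ be the statistic obtained by averaging each $f_j$ over tuples of distinct indices in a sample $X_1,\dots,X_m$ from $P$. Then $\mathbb E\widehat\pi=\pi(P)$.

**Lemma 1 (Smooth composition).** *Let $s>1$ and $r>0$. Let $\pi_0,\dots,\pi_J$ be $\mathbb R^k$-valued polynomials with $\deg\pi_j\le2^j$ and $|\pi_j|\le K2^{-js}$ on $\Omega$. If $\|\rho\|_{C^r(\mathbb R^k)}\le1$, there is a polynomial $\pi$ of degree at most $C2^J$ with*
$$|\rho(\pi_0+\dots+\pi_J)-\pi|\le C2^{-Jr}\quad\text{on }\Omega.$$
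*Here $C$ depends only on $s,r,k,K$.*

*Proof.* Put $N=2^J$, $s'=(1+s)/2$, $r'=\lfloor r\rfloor+1$, and
$$n_j=r'+\lceil eKN2^{-js'}\rceil.$$
For fixed $\mu$, define operators on functions on $\mathbb R^k$ by
$$W_jg=g(\cdot+\pi_j(\mu)),\qquad T_j=\sum_{i<n_j}\frac{(\pi_j(\mu)\cdot\nabla)^i}{i!}.$$
With $\rho_l$ as in (F2), set $\pi(\mu)=\sum_{l\le J}(T_0\cdots T_J\rho_l)(0)$. This is a polynomial in $\mu$. Its degree is at most $\sum_jn_j2^j\le CN$, because $s'>1$.

Let $\mu\in\Omega$. Consider the space of bounded functions with Fourier support in the ball of radius $\sigma\le N$, under the supremum norm. Both $W_j$ and $T_j$ preserve this space, and $W_j$ is an isometry. Taylor's theorem and (F1) give
$$\|T_j-W_j\|\le\Big(\frac{e\sigma|\pi_j(\mu)|}{n_j}\Big)^{n_j}\le\Big(\frac\sigma N\,2^{-j(s-s')}\Big)^{n_j}\le\Big(\frac\sigma N\Big)^{r'}2^{-j(s-s')}.$$
Since $s>s'$, these bounds are summable in $j$. Hence
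$$\Big\|\prod_jT_j-\prod_jW_j\Big\|\le\prod_j\big(1+\|T_j-W_j\|\big)-1\le C(\sigma/N)^{r'}.$$
Apply this to $\rho_l$ with $\sigma=2^l$. The total error is at most
$$C\sum_{l\le J}2^{-lr}(2^l/N)^{r'}+C\sum_{l>J}2^{-lr}\le CN^{-r}.\qquad\square$$

**Lemma 2 (Analytic composition).** *Let $\rho$ be regular on $I$ with constant $B$ in regime (A). Suppose $g=\sum_{j\ge1}\pi_j$ stays within $1/(4B)$ of $I$ on $\Omega$, where $\deg\pi_j\le j$ and $|\pi_j|\le Ke^{-\alpha j}$. Then $\rho(g)$ is approximated on $\Omega$ by polynomials of degree at most $N$ with error $Ce^{-cN}$. The constants depend only on $B,K,\alpha,k$ and an upper bound on the diameter of $I$.*

*Proof.* Choose $J\ge1$ with $\sum_{j>J}Ke^{-\alpha j/2}\le1/(8B)$. Then $S=\sum_{j\le J}\pi_j$ takes values in the box $I'$ obtained by enlarging $I$ by $3/(8B)$. For fixed $\mu\in\Omega$, consider
$$G(u,\zeta)=\rho\Big(u+\sum_{j>J}\pi_j(\mu)\zeta^j\Big).$$
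This function is holomorphic and bounded by $B$ when $|\zeta|<e^{\alpha/2}$ and each complex coordinate of $u$ is within $1/(4B)$ of the corresponding side of $I'$. The latter region contains a product of Bernstein ellipses of fixed parameter.

Expand $G$ in the tensor Chebyshev polynomials $\mathsf T_\beta$ of $I'$ and in powers of $\zeta$. Cauchy's estimates give
$$G(u,\zeta)=\sum_{\beta,i}c_{\beta,i}(\mu)\,\mathsf T_\beta(u)\zeta^i,\qquad|c_{\beta,i}(\mu)|\le Ce^{-c(|\beta|+i)}.$$
By the chain rule, $c_{\beta,i}$ is a fixed linear combination of products of coordinates of $\pi_{j_1},\dots,\pi_{j_l}$ with $j_1+\dots+j_l=i$. It is therefore a polynomial of degree at most $i$. Set $u=S(\mu)$ and $\zeta=1$, and keep the terms with $|\beta|+i\le N/J$. The result has degree at most $N$. Since $|\mathsf T_\beta|\le1$ on $I'$, its error is at most $Ce^{-cN}$. $\square$

**Lemma 3 (Estimating a polynomial).** *Let $\deg\pi\le N$ and $|\pi|\le1$ on $\Omega$. For all $P$ and $x_1,\dots,x_j$,*
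$$\big|D^j\pi(P)[\delta_{x_1}-P,\dots,\delta_{x_j}-P]\big|\le(CN)^j.\tag{2}$$
*If $N\le m$, then $\mathbb E\widehat\pi^2\le e^{CN^2/m}$ and*
$$\Big\|\widehat\pi-\pi(P)-\frac1m\sum_{i}D\pi(P)[\delta_{X_i}-P]\Big\|_{L^2}\le C\frac{N^2}me^{CN^2/m}.\tag{3}$$

*Proof.* We may assume $1\le j\le N$. Let $\nu=\sum_{i\le j}z_i(\delta_{x_i}-P)$ with complex $|z_i|=\tau/(4N)$. Its real and imaginary parts have norm at most $j\tau/(2N)$. Thus
$$u\mapsto\pi\big(P+\operatorname{Re}\nu+u(N/j)\operatorname{Im}\nu\big)$$
is bounded by $1$ on $[-1,1]$. By (F3) at $u=\mathrm ij/N$, we get $|\pi(P+\nu)|\le e^j$. Cauchy's estimate for the coefficient of $z_1\cdots z_j$ gives (2), with $C=4e/\tau$.

Write $\delta_{X_i}=P+(\delta_{X_i}-P)$ in each kernel. This gives Hoeffding's decomposition $\widehat\pi=\sum_{j\le N}U_j/j!$, where $U_j$ is the U-statistic with kernel $D^j\pi(P)[\delta_{x_1}-P,\dots,\delta_{x_j}-P]$. Each kernel has mean zero in each argument, so terms with different index sets are orthogonal. Using $j!\binom mj\ge(m/e)^j$,
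$$\mathbb E(U_j/j!)^2\le\frac{(CN)^{2j}}{j!^2\binom mj}\le\frac{(eC^2N^2/m)^j}{j!}.$$
Summing over $j\ge0$ and over $j\ge2$ gives the two claims. $\square$

**Lemma 4 (Root loss).** *For bounded measurable $g,g'$, we have $|\sqrt{\mathcal L(P,g)}-\sqrt{\mathcal L(P,g')}|\le C\|g-g'\|_\infty$.*

*Proof.* The function $v(u)=\mathcal L(P,g+u(g'-g))$ is nonnegative on $\mathbb R$, and $|v''|\le\beta:=B_1\|g-g'\|_\infty^2$. Hence $v(0)+uv'(0)+\beta u^2/2\ge0$ for all $u$, which forces $v'(0)^2\le2\beta v(0)$. It follows that $v(1)\le(\sqrt{v(0)}+\sqrt{\beta/2})^2$. Now exchange $g$ and $g'$. $\square$

**Proposition 4 (Polynomial approximation of the loss).** *Put $\varepsilon(N)=N^{-s}$ in (S) and $\varepsilon(N)=e^{-c_0N}$ in (A), for a sufficiently small constant $c_0>0$. For every $N\ge1$ there is a polynomial $F_N$ of degree at most $N$ such that*
$$\sup_\Omega|F_N-F|\le\begin{cases}C\varepsilon(N)&\text{in (S)},\\ C\varepsilon(N)^2&\text{in (A)},\end{cases}\tag{4}$$
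*and, for every probability law $P$,*
$$|F_N(P)-F(P)|\le C\big(\varepsilon(N)\sqrt{\ell^*(P)}+\varepsilon(N)^2\big).\tag{5}$$

*Proof.* For bounded $N$, the zero polynomial suffices at every stage below.

We first show by induction that every feature has approximants of degree at most $N$ with error $CN^{-s}$ in (S) and $Ce^{-cN}$ in (A), uniformly in $\xi$ and $\mu\in\Omega$. Inputs have degree zero. Pooling raises the degree by one and at most doubles the error.

For a composition in (S), write its argument as the sum of differences between its approximants of degrees $1,2,4,\dots$. Multiply $\rho$ by a smooth cutoff equal to one within $1/(2B)$ of its box, to obtain a $C^s$ function on $\mathbb R^k$. Truncating the sum at degree $2^J$ changes the composition by at most $C2^{-Js}$. Lemma 1 with $r=s$ then applies, and we take the largest $J$ for which the resulting degree is at most $N$. In (A), apply Lemma 2 to the differences between approximants of consecutive degrees.

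Both constructions depend linearly and measurably on $\rho$, so they allow dependence on a parameter such as $\xi$, $y$ or $t$. In particular, the same conclusion holds for $a(y,\phi(\mu))$, uniformly in $y$.

In (A), apply Lemma 2 once more to $\lambda(t,\cdot)/b(t)$. Multiply by $b(t)$ and integrate against $\kappa$ and $\mu$. This proves (4) for a suitable $c_0$, and (5) follows.

In (S), let $a_J(y;\mu)$ be the approximant of degree $2^J$ to the generator output. For large $J$ it lies within $1/(2B_1)$ of $[-B,B]^k$. Apply Lemma 1 to its dyadic differences and a cutoff of $\lambda(t,\cdot)/b(t)$, this time with $r=2s$. Multiply by $b(t)$ and integrate. For a choice $2^J\asymp N$, we obtain $F_N$ of degree at most $N$ with
$$|F_N(\mu)-\mathcal J(\mu,a_J(\cdot;\mu))|\le CN^{-2s}\quad\text{on }\Omega.$$
Since $|a_J(y;\mu)-a(y,\phi(\mu))|\le CN^{-s}$, this gives (4). At a probability law, Lemma 4 gives
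$$\big|\sqrt{\mathcal L(P,a_J(\cdot;P))}-\sqrt{\ell^*(P)}\big|\le CN^{-s}.$$
Squaring, and using that $\mathcal J-\mathcal L=H(P)$ does not depend on the generator, gives (5). $\square$

**Main result.** The *corrected loss* is $\widetilde F_{m,N}=\widehat{F_N}$. It depends on the model and the $m$ samples, and not on $P$ or $Q$.

For $n\ge3$ independent training sets, put
$$N_*=\min\{m,\sqrt{m\log n}\}.$$
Fix $0<\gamma<1/(p+4)$, and let $\beta=1-\gamma(p+4)$. Clip each corrected loss to $[-T,T]$, with $T=n^{\beta+2\gamma}$. The trained model $\widehat\theta$ minimizes the average clipped loss over an $n^{-\gamma}$-net from Assumption 4.

We write $n=\infty$ when the law of a training set is known. Then $N_*=m$, and $\widehat\theta$ is any model minimizing $\mathbb E\widetilde F_{m,N}$ over $\Theta$ to within $\varepsilon(N)^2$.

**Theorem 1 (Finite-$m$ behaviour of the corrected loss).** *Suppose Assumptions 1–3 hold, and let $c>0$ be a sufficiently small constant.*

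**(a) Bias.** *For all $P$ and $1\le N\le m$,*
$$|\mathbb E\widetilde F_{m,N}-F(P)|\le C\big(\varepsilon(N)\sqrt{\ell^*(P)}+\varepsilon(N)^2\big),\qquad\mathbb E\widetilde F_{m,N}^2\le Ce^{CN^2/m}.$$

**(b) Asymptotic normality.** *Take $N=\lceil c\sqrt{m\log m}\rceil$ in (S) and $N=\lceil cm\rceil$ in (A). The influence function $\chi_P(x)=\frac d{du}F(P+u(\delta_x-P))|_{u=0+}$ exists and is bounded, and*
$$\sqrt m\,\big(\widetilde F_{m,N}-F(P)\big)\Rightarrow\mathcal N\big(0,\operatorname{Var}_P\chi_P\big).$$

**(c) Accuracy of the trained model.** *Suppose also Assumption 4, and take $N=\lceil cN_*\rceil$. For every $Q$, all $m,M\ge1$ and all $3\le n\le\infty$,*
$$\sqrt{\mathbb E\,R_M(\widehat\theta)}\le\inf_{\theta\in\Theta}\sqrt{R(\theta)}+C\big(\varepsilon(N)+n^{-\gamma}+M^{-1/2}\big).$$

*Proof.* **Step 1: Bias (a).** We have $\mathbb E\widetilde F_{m,N}=F_N(P)$, and $F_N$ is bounded on $\Omega$ by (4). Apply (5) and Lemma 3.

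**Step 2: Asymptotic normality (b).** By (2) and (4), the derivative of $F_{2L}-F_L$ at any $P$ in direction $\delta_x-P$ is at most $CL\varepsilon(L)$. The same bound holds along $P^u=P+u(\delta_x-P)$ for $0\le u\le1/2$, since $\delta_x-P=(\delta_x-P^u)/(1-u)$. The sum of these bounds over $L=N,2N,4N,\dots$ tends to zero as $N\to\infty$. Hence $\chi_P$ exists and is the uniform limit of $DF_N(P)[\delta_x-P]$. In particular it is bounded and has mean zero.

Telescope $F_N$ along the degrees $L=N,\lceil N/2\rceil,\dots,1$. The block of degree at most $L$ is bounded by $C\varepsilon(L/2)$ on $\Omega$. By (3), the remainder of $\widetilde F_{m,N}$ after its constant and linear terms has $L^2$ norm at most
$$C\sum_L\varepsilon(L/2)\frac{L^2}me^{CL^2/m}.$$
In (A), this is $O(1/m)$ for small $c$, because $L\le\lceil cm\rceil$. In (S), put $s_0=\min(s,3/2)$. The sum is at most
$$CN^{2-s_0}m^{-1}e^{CN^2/m}\le Cm^{-s_0/2+Cc^2}\log m,$$
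which is $o(m^{-1/2})$ for small $c$. In both regimes the bias is $o(m^{-1/2})$ by (4). Therefore
$$\sqrt m\,\big(\widetilde F_{m,N}-F(P)\big)=m^{-1/2}\sum_i\chi_P(X_i)+o_{L^2}(1),$$
and the classical central limit theorem applies.

**Step 3: Training error.** Let $n$ be finite. For small $c$, part (a) gives $\mathbb E\widetilde F_{m,N}^2\le V:=Cn^\beta$. Clipping therefore changes the mean by at most $V/T\le Cn^{-2\gamma}$. Let $\Delta$ be the largest absolute difference, over the net, between the empirical objective and $\mathbb E\widetilde F_{m,N}$. The net has log-cardinality at most $Cn^{\gamma p}$, so Bernstein's tail inequality and a union bound give
$$\mathbb E\Delta\le C\Big(n^{-2\gamma}+\sqrt{Vn^{\gamma p-1}}+Tn^{\gamma p-1}\Big)\le Cn^{-2\gamma}.$$
Write $\varepsilon=\varepsilon(N)$. By (a) and Jensen's inequality, every model satisfies
$$\big|\mathbb E\widetilde F_{m,N}-\mathbb E_QH-R(\theta)\big|\le C\big(\varepsilon\sqrt{R(\theta)}+\varepsilon^2\big).$$
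Comparing $\widehat\theta$ with any $\theta$ in the net yields
$$R(\widehat\theta)-C\varepsilon\sqrt{R(\widehat\theta)}\le R(\theta)+C\varepsilon\sqrt{R(\theta)}+2C\varepsilon^2+2\Delta.$$
Complete the squares, and use Lemma 4 to pass from the net to $\Theta$:
$$\sqrt{R(\widehat\theta)}\le\inf_\Theta\sqrt R+C(\varepsilon+n^{-\gamma})+\sqrt{2\Delta}.\tag{6}$$
For $n=\infty$ the same comparison gives (6) with $\Delta=0$.

**Step 4: Deployment (c).** We claim that every feature satisfies
$$\sup_\xi\|h(\xi;P_M)-h(\xi;P)\|_{L^2}\le CM^{-1/2}.$$
This holds for inputs and is preserved by Lipschitz compositions. For a pooling step, the difference is
$$\frac1M\sum_i\big[g(\xi,X_i;P_M)-g(\xi,X_i;P)\big]+\int g(\xi,x;P)\,d(P_M-P)(x).$$
The second term has $L^2$ norm at most $CM^{-1/2}$. In the $i$th summand, replace the atom $X_i$ of $P_M$ by an independent copy. By (1), this costs at most $C/M$. The new empirical measure is independent of $X_i$, so the induction hypothesis applies conditionally on $X_i$. This proves the claim.

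Apply the claim to $\phi$. Lemma 4 and Minkowski's inequality give $\sqrt{R_M(\theta)}\le\sqrt{R(\theta)}+CM^{-1/2}$ for every $\theta$. Combine this with (6) and take $L^2$ norms over the training data. $\square$

**Remark 1 (The limiting variance).** Let $f(x,z)=\int\lambda(t,a(y,z))\,\kappa(dy,dt\mid x)$. The argument in Step 2 also gives an influence function $\psi_P$ for $\phi$. By the chain rule,
$$\chi_P(x)=\big[f(x,\phi(P))-F(P)\big]+\nabla_z\mathcal L(P,a(\cdot,z))\big|_{z=\phi(P)}\cdot\psi_P(x).$$
The bracket accounts for evaluating the loss on the sample. In [1, Theorem 2] the loss is evaluated against the true $P$. If we do the same in the last integration of Proposition 4, the bracket disappears, and our proof gives exactly the variance in [1, Theorem 2(c)].

**Encoders: examples and counter-examples.** Definition 2 includes mean-pooled Deep Sets, the pool–concat and residual encoders of [1], and self-attention, given bounded inputs, bounded weights and regular activations. An attention head is the ratio of two pooled features of a pair of points, and its denominator lies in a compact subinterval of $(0,\infty)$. Softmax, tanh, GELU, SiLU and layer normalization with a positive offset all fall in regime (A). Median and max pooling are excluded.

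**Generators.** For an autoregressive model on sequences of fixed length, $y$ is a uniformly chosen prefix, $t$ is the next token, and $\lambda$ is the cross-entropy of the logits. Then $\mathcal L$ is the Kullback–Leibler divergence per token. For a diffusion model, $y$ is the noisy sample and time, $t$ is the noise, and $\lambda(t,u)=|t-u|^2$. Both costs satisfy Assumption 3 in both regimes.

### B.2 Correction by signed set sizes

**Setting.** We work in regime (A), with $\omega$ as in Algorithm 1. Let $\overline F_j$ be the average of the usual loss over all subsets of size $j$ of the $m$ samples.

**Theorem 2 (Ordinary loss evaluations suffice).** *Under Assumptions 1–3, there is a constant $K$ such that, for $m\ge KN$ and every sample,*
$$\|\omega\|_1\le Ce^{c_0N},\qquad\Big|\sum_j\omega_j\overline F_j-\widetilde F_{m,N}\Big|\le Ce^{-c_0N}.$$
*For $m\ge2K$, Theorem 1(c) holds for the loss of Algorithm 1, with $N=\lceil c\min(m,\log n)\rceil$ and with $\varepsilon(N)$ replaced by $e^{-c_0N/2}$.*

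*Proof.* **Step 1: The weights.** The constraints are feasible for $m>N$. By linear programming duality, $\|\omega\|_1$ is the maximum of $q(0)$ over real polynomials $q$ of degree at most $N$ with $|q(1/j)|\le1$ for $1\le j\le m$.

Fix an integer $L\ge2$, and suppose $m\ge2L^4N$. For real $x\in[L^2N,L^4N]$, put $i=\lfloor x\rfloor$. The polynomial $u^Nq(1/u)$ is bounded by $(i+LN)^N$ at the integers of $[i,i+LN]$. By (F4),
$$|q(1/x)|\le C_0e^{C_0N/L}(1+LN/i)^N\le C_0e^{(C_0+1)N/L}.$$
This bounds $q$ on $[(L^4N)^{-1},(L^2N)^{-1}]$. By (F3), extrapolating from this interval to zero costs a factor of at most $((L+1)/(L-1))^N\le e^{4N/L}$. Choose $L\ge(C_0+5)/c_0$ and $K=2L^4$.

**Step 2: Exactness on polynomials.** Expand $\mathbb E\int f\,dP_j^{\otimes r}$ according to which sample indices coincide. A pattern with $l$ distinct indices has coefficient $j(j-1)\cdots(j-l+1)/j^r$. Thus $\mathbb EF_N(P_j)$ is a polynomial in $1/j$ of degree at most $N$, with constant term $F_N(P)$. If we replace $F$ by $F_N$ in $\sum_j\omega_j\overline F_j$, we therefore obtain a symmetric unbiased estimator of $F_N(P)$.

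Such an estimator is unique. Indeed, suppose a symmetric statistic has mean zero under every $P$. Take $P=\sum_iu_i\delta_{x_i}$. The mean is a homogeneous polynomial in $u$ that vanishes identically, and its coefficient of $u_1\cdots u_m$ is $m!$ times the value at $(x_1,\dots,x_m)$.

So the estimator equals $\widetilde F_{m,N}$. By (4), restoring $F$ changes it by at most $C\|\omega\|_1e^{-2c_0N}$.

**Step 3: Training.** The loss of Algorithm 1 has the same mean as $\sum_j\omega_j\overline F_j$, so its bias is at most $Ce^{-c_0N}$. Its square is at most $Ce^{2c_0N}\le Cn^\beta$ for small $c$. Steps 3 and 4 of Theorem 1 use no other property of the loss. $\square$

### B.3 Optimality of the rates

**Motivation.** A small, rapid oscillation of a family of distributions cannot be located from small sets. A Lipschitz generator with a $d$-dimensional code also cannot cover all possible positions of the oscillation at once.

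**Setting.** Let $\mathcal X=\{0,\dots,d+1\}$ and $t(x)=(\mathbf 1\{x=i\}-\frac1{d+2})_{i=1}^{d+1}$. Identify $P$ with $w=\mathbb E_Pt$. Take $y$ constant and $\lambda(t,u)=|t-u|^2$, so that $\mathcal L(P,u)=|w-u|^2$. Put $r=1/(2(d+2)^2)$. Each $w\in[-r,r]^{d+1}$ defines a law with all masses at least $1/(2d+4)$.

The class $\Theta_0$ has encoder $\phi(P)=(w_1,\dots,w_d)$ and generators
$$a_{h,\alpha}(z)=\big(z,\ \eta_h\sin(2\pi(z_1/h+\alpha))\big),\qquad0<h\le1,\quad0\le\alpha\le1,$$
where $\eta_h=rh^s$ in (S) and $\eta_h=re^{-2\pi/h}$ in (A). These maps are regular with a common constant. Also $\eta_h\le h$, and their derivatives in $(h,\alpha)$ are $O(h^{-2})$ on the range of $\phi$. The covering numbers are therefore polynomial, and Assumptions 1–4 hold for every $p>0$.

A *training procedure* maps the training data measurably to an encoder $\mathcal X^M\to[-\Lambda,\Lambda]^d$ and a $\Lambda$-Lipschitz generator $[-\Lambda,\Lambda]^d\to\mathbb R^{d+1}$. Its output need not belong to $\Theta_0$. Constants below may depend on the fixed number $\Lambda$.

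**Theorem 3 (Minimax lower bound).** *Let $m,M\ge1$ and $3\le n\le\infty$. For every training procedure there is a $Q$ with $\min_{\Theta_0}R=0$ such that*
$$\mathbb E\,R_M(\widehat\theta)\ge\begin{cases}c\,(M^{-1}+N_*^{-2s})&\text{in (S)},\\ c\,(M^{-1}+e^{-CN_*})&\text{in (A)}.\end{cases}$$

*Proof.* **Step 1: Matching moments.** Put $J=\min\{m+1,\lceil\log(4n)\rceil\}$ and $h=c_1/\sqrt{mJ}$, with $c_1$ small. Then $hJ\le r/2$ and $h\ge c/N_*$.

Let $V$ be uniform on $[0,r/2]^d$, and let $U_1,\dots,U_J$ be uniform on $[0,1]$, all independent. Set
$$D=h\sum_iU_i,\qquad Z=V+De_1,\qquad\Phi=(Z_1/h+\alpha)\bmod1.$$
Let $Q_\alpha$ be the law of $w=a_{h,\alpha}(Z)=(Z,\eta_h\sin2\pi\Phi)$. It is fitted exactly by a model in $\Theta_0$. Under the mixture $\overline Q=\int_0^1Q_\alpha\,d\alpha$, the phase $\Phi$ is uniform and independent of $(V,D)$.

For fixed $\alpha$, the phase is uniform conditionally on $V$ and any $J-1$ of the $U_i$. Every monomial of degree less than $J$ omits some $U_i$. Hence $(V,\Phi)$ has the same law under $Q_\alpha$ and $\overline Q$, and under both,
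$$\mathbb E[D^j\mid V,\Phi]=\mathbb ED^j\qquad(j<J).$$

**Step 2: The training data hide the phase.** Condition on $(V,\Phi)$, and let $P^\circ$ be the law with coordinates $(V,\eta_h\sin2\pi\Phi)$. Relative to $P^\circ$, the law with coordinates $w$ has density $1+Dg$, where
$$g(x)=\frac{\mathbf 1\{x=1\}}{P^\circ(1)}-\frac{\mathbf 1\{x=0\}}{P^\circ(0)}.$$
Under $P^\circ$, the function $g$ has mean zero and variance at most $\sigma^2=4(d+2)$.

The density of $m$ samples is $\sum_jD^jE_j$, where $E_j$ is the $j$th elementary symmetric polynomial in $g(x_1),\dots,g(x_m)$. Its $L^2$ norm is at most $\sigma^j\binom mj^{1/2}$. The terms with $j<J$ have the same conditional expectation under $Q_\alpha$ and $\overline Q$. Since $0\le D\le hJ$, the $L^1$ distance between the two laws of one training set is at most
$$\sum_{j=J}^m(\sigma hJ)^j\binom mj^{1/2}\le\sum_{j=J}^m(\sigma c_1\sqrt e)^j\le2e^{-J}$$
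for small $c_1$. The sum is empty if $J=m+1$. In either case, the two laws of the full training data are within total variation distance $1/4$. For $n=\infty$ the procedure receives identical inputs.

**Step 3: One generator cannot cover all phases.** For $u\le1$, the image of an admissible generator is covered by $Cu^{-d}$ balls of radius $u$. Its $u$-neighbourhood in $\mathbb R^{d+1}$ thus has volume at most $Cu$.

Under $\overline Q$, the vector $Z$ has density at most $(2/r)^d$ and is independent of $\Phi$. The event $|\sin2\pi\Phi|\le\sin(3\pi/8)$ has probability $3/4$, and on it $w$ has density at most $C/\eta_h$. For $u=c\eta_h$ with $c$ small, the neighbourhood therefore has $\overline Q$-mass at most $1/2$.

Let $f_\alpha\in[0,1]$ be the $Q_\alpha$-mass outside the $u$-neighbourhood of the image of the returned generator. For every training dataset, $\int_0^1f_\alpha\,d\alpha\ge1/2$. So for some $\alpha$, the expectation of $f_\alpha$ is at least $1/2$ when the training sets come from $\overline Q$. By Step 2, it is at least $1/4$ when they come from $Q_\alpha$. Whatever the encoder,
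$$\mathbb E\,R_M(\widehat\theta)\ge u^2/4\ge c\eta_h^2.$$
Since $h\ge c/N_*$, this gives the second term in each bound.

**Step 4: Sampling error at deployment.** Let $Q$ be uniform on $a_{1,0}(0)$ and $a_{1,0}(c_2M^{-1/2}e_1)$. These points are at distance at least $c_2M^{-1/2}$, and their laws have $\chi^2$ divergence at most $Cc_2^2/M$. For small $c_2$, their $M$-fold products are within total variation distance $1/2$. Le Cam's two-point bound gives $R_M\ge c/M$ for every model. Taking the worse of this $Q$ and $Q_\alpha$ completes the proof. $\square$

**Remark 2 (Uniform regularity is needed).** Take $\eta_h=r$ for all $h$. Every model is still analytic, but there is no common regularity bound. Under $\overline Q$, any function of $Z$ misses the last coordinate of $w$ by a constant with probability at least $1/2$. The same averaging argument shows that any procedure using the encoder $\phi$ has $R(\widehat\theta)\ge c$ for some well-specified $Q$. This holds for every $m$, even with $n=\infty$.

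**Proposition 5 (The uncorrected loss is suboptimal).** *Let $k=\min(s,2)$ in (S) and $k=2$ in (A). There are a class satisfying Assumptions 1–4 and a well-specified $Q$ for which minimizing the average of $F(P_m)$ gives $\mathbb ER_M(\widehat\theta)\ge cm^{-k}$, for all $n$ and all $M\ge Cm$.*

*Proof.* Use the setting above with $d=1$ and generators $a_\theta(z)=(z,\theta+|z|^k)$, $|\theta|\le1$. Let $Q$ be the point mass at $w=0$, so that $R(0)=0$. Write $z_m=\phi(P_m)$.

The minimizer $\widehat\theta$ is the average of $w_2(P_m)-|z_m|^k\in[-1,1]$ over the training sets. Thus $\mathbb E\widehat\theta=-\mathbb E|z_m|^k$. Since $\mathbb Ez_m^2\asymp1/m$ and $\mathbb Ez_m^4=O(m^{-2})$, Hölder's inequality gives $\mathbb E|z_m|^k\asymp m^{-k/2}$. By Jensen's inequality, for $M\ge Cm$,
$$\mathbb ER_M(\widehat\theta)\ge\big(\mathbb E|z_m|^k-\mathbb E|z_M|^k\big)^2\ge cm^{-k}.\qquad\square$$

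**Corollary 1 (Optimal training set size).** *Consider well-specified classes under Assumptions 1–4, with constants large enough to include $\Theta_0$. In (S), if $n\ge m^A$ for a fixed $A>s(2+p/2)$, the minimax expected loss has order*
$$M^{-1}+m^{-2s}+(m\log n)^{-s}.$$
*In both regimes, the table in Section 4 holds for every fixed $A>2+p/2$.*

*Proof.* For the first claim, choose $s/(2A)<\gamma<1/(p+4)$. Then $n^{-\gamma}\le CN_*^{-s}$, so Theorems 1(c) and 3 match.

For the table, choose $1/(2A)\le\gamma<1/(p+4)$, so that $n^{-2\gamma}\le1/M$. By the same two theorems, the threshold for loss $O(1/M)$ is $N_*\asymp M^{1/(2s)}$ in (S) and $N_*\asymp\log M$ in (A). Solving $N_*=\min\{m,\sqrt{m\log n}\}$ for $m$ gives the third column. Proposition 5 gives the fourth. $\square$
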